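# On the Ability and Limitations of Masked Transformers to Generate New Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments on $(aa)^*$ and $(aaaa)^*$, and later theorems at fixed precision, suggest that a masked Transformer can model only the periods that its positional encoding already contains. We show that this fails at logarithmic precision. For every $m$, a single masked softmax Transformer with the standard sinusoidal frequencies computes the position modulo $m$ at all lengths, with every attention score in $[-1,1]$. The construction uses real weights, an encoding of dimension divisible by 16 kept in its own coordinates, and layer normalization of projections with no additive constant. Almost every single frequency also suffices. We complement this with two lower bounds. If attention has finite rank, as uniform and linear attention do, then no new period can be generated, even in exact arithmetic with arbitrary o-minimal activations. For full softmax attention, the same holds for rational frequencies and for a dense $G_\delta$ set of irrational ones, provided margins and normalized vectors are at least inverse-polynomial in size.

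## 1 Introduction

Transformers (Vaswani et al., 2017) have no recurrent state, which makes even simple periodic behavior hard for them to model. Bhattamishra et al. (2020) isolated this difficulty on unary languages. With positional masking alone, their model cannot recognize $(aa)^*$. With the encoding $\cos(n\pi)$ it succeeds on $(aa)^*$ and fails on $(aaaa)^*$. With the standard sinusoidal encoding it generalizes on neither. By contrast, they recognize several counter languages using only uniform attention.

A natural explanation is that every period must be supplied by the encoding. The standard encoding supplies none, since $\pi$ is transcendental. Li et al. (2026) proved this explanation correct for rotary encodings at fixed precision.

In this work, we ask what happens when one set of weights must serve all lengths but the precision may grow, as it must for the counter constructions. We obtain three results for the model of Section 3, which allows real weights and normalization of projections with no additive constant.

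1. **The standard encoding simulates every periodic encoding exactly** (Theorem 4.1), if its dimension is divisible by 16. So does almost every single frequency. Scores stay in $[-1,1]$, and $O(\log N)$ bits suffice up to length $N$.
2. **Counting cannot achieve this** (Theorem 5.1). With finite-rank attention and o-minimal activations, $(a^m)^*$ is recognizable if and only if $1/m$ is an integer combination of $1$ and the frequencies. The lower bound needs no assumption on depth, precision or margin.
3. **The arithmetic of the frequencies matters** (Theorem 6.1). Among numerically stable softmax models, none recognizes $(aaaa)^*$ from $\cos(n\pi)$, and a dense $G_\delta$ set of frequencies yields no period at all.

The first two results separate softmax attention from every finite-rank attention on the language $(aa)^*$. The main idea of the construction is to let earlier positions assemble a table whose keys approximate roots of unity. Almost all terms in the expansion of the exponential then cancel, and a nearly uniform head raises its query, viewed as a complex number, to a power that grows with the position.

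## 2 Related Work

Hahn (2020) proved asymptotic limitations of self-attention on Parity. Chiang and Cholak (2022) and Kozachinskiy et al. (2026) recognize Parity with softmax attention, using specially designed encodings that contain $(-1)^n$. Logical characterizations of sinusoidal and rotary encodings obtain modular predicates by assuming periodic frequencies (Yang et al., 2024; Jerad et al., 2026). We derive these predicates from the nonperiodic frequencies used in practice.

The closest work is Li et al. (2026). They determine the regular languages of fixed-precision masked Transformers for every rotary schedule. At logarithmic precision they decode positions with lookup tables that grow with the input length. They ask whether the encoding is immaterial when one set of parameters serves all lengths. For the stable, unpadded models defined below, Theorems 4.1 and 6.1 show that it is not.

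Li et al. also show, by an ergodic rank argument, that monotone accumulators with finitely many values are functions of the phase. Theorem 5.1 extends that argument to unbounded real states, where the state space need not carry an invariant probability measure. The underlying principle, that ergodic measures of monotone one-dimensional extensions lie on graphs, is classical (Arnold, 1998). Sarrof et al. (2024) proved a related finite-precision limitation for recurrences with nonnegative gates.

We borrow counting by uniform attention from Bhattamishra et al. (2020), and amplification by normalization from Chiang and Cholak (2022). Normalizing projections, and comparing counts as ratios, follow Merrill and Sabharwal (2024). Section 6 approximates bounded attention by polynomials, as do Alman and Song (2023).

## 3 Definitions

We identify $\mathbb R^2$ with $\mathbb C$ and write $e(x)=\exp(2\pi i x)$. The fractional part of $x$ is $\{x\}$, and its distance to $\mathbb Z$ is $\|x\|$. For a vector $y$, let $\nu(y)=y/|y|$, with $\nu(0)=0$.

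Given *frequencies* $\alpha_1,\dots,\alpha_r$, the encoding of position $n\ge1$ is $p_n=(e(n\alpha_1),\dots,e(n\alpha_r))$. The input vector at position $n$ consists of a symbol embedding, $p_n$, and zeros. A *Transformer* is a finite sequence of blocks with real weights, each of which adds its output to the current vector. There are three kinds of block:

- a softmax head with affine query, key and value maps, in which position $n$ attends to the positions $j\le n$;
- a position-wise ReLU network;
- a normalization $x\mapsto W_2\,\nu(W_1x+b)$.

The last is layer normalization applied to a projection. A constant coordinate in its argument gives the version with an additive constant. A nonempty word is accepted if a designated output coordinate is positive at its last position.

A sequence $y_n$ is *separated* if $|y_n|\ge(2n)^{-C}$ for some $C$ and all $n$. A Transformer is *stable* if its output and all arguments of $\nu$ are separated, with one $C$ for all inputs.

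**Lemma 3.1.** *A stable Transformer has a constant $C'$ with the following property. On words of length at most $N$, where $N\ge2$, errors of size $\varepsilon\le1$ in the weights, encodings and block outputs change each coordinate by at most $\varepsilon N^{C'}$.*

*Proof.* All activations are bounded independently of the length. On bounded sets, heads and ReLU networks are Lipschitz in their weights and inputs, for the maximum norm over positions. Also $|\nu(y)-\nu(y')|\le2|y-y'|/|y|$. Induct over the blocks. ∎

Thus a stable Transformer can be run with $O(\log N)$ bits of precision.

### 3.1 Frequencies

The *standard* frequencies in dimension $d$ are $10000^{-2j/d}/(2\pi)$ for $0\le j<d/2$. A number $\alpha$ has *finite type* if $\|n\alpha\|$ is separated.

A set of frequencies is *admissible* if there are numbers $\alpha,\alpha'$ such that:

- $\alpha\in(0,1)$ is a frequency of finite type;
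- $\alpha'$ is also such a frequency, or $\alpha'=1$;
- for some $\kappa>0$, the ratio $\gamma=\alpha/\alpha'$ satisfies
$$\|c\gamma\|\ge\frac{\kappa}{c\log^2(2c)}\qquad\text{for all integers }c\ge1.\tag{1}$$

By the Borel–Cantelli lemma, almost every single frequency in $(0,1)$ is admissible, with $\alpha'=1$.

The standard frequencies are admissible when $16\mid d$. Take $\alpha=1/(2\pi)$ and $\alpha'=\alpha/\sqrt{10}$. Their squares are rational multiples of $\pi^{-2}$, and $\pi^2$ has finite irrationality measure (Rhin and Viola, 1996), so both have finite type. The quadratic irrational $\gamma=\sqrt{10}$ satisfies (1).

## 4 Expressiveness Results

**Theorem 4.1.** *Let the frequencies be admissible.*

*(a) For every real $\beta$, some stable Transformer computes $e(n\beta)+O(1/\log 2n)$ at each position $n$.*

*(b) For every $m$, some stable Transformer computes the exact one-hot vector of $n\bmod m$ at each position $n$. In particular, $(a^m)^*$ is recognized at all lengths.*

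*These Transformers ignore the input symbols. Twenty of their heads have scores in $[-1,1]$, and all other scores are zero.*

Call a sequence *stored* if it occupies some coordinates of a Transformer that ignores the symbols and applies $\nu$ only to separated sequences. Call it *accessible* if it equals $P(x_n)/Q(x_n)$, where $x$ is stored, $P$ and $Q$ are polynomials, and $Q(x_n)$ is separated.

Appendix B shows that $\nu(y)$ is stored whenever $y$ is accessible and separated. It also shows that finitely many terms of a stored or accessible sequence can be changed freely. It therefore suffices to treat large $n$.

*Proof.* Appendix C builds two ingredients with uniform attention. The first is an accessible sequence $S_n$ with
$$S_n\equiv n\beta\pmod 1,\qquad S_n=O(\log^3n)$$
(Lemma C.2). It remains to compute $e(S_n)$.

The second ingredient (Lemma C.4) is a family of disjoint sets of positions $C(L,s)$, for $L\ge L_0$ and $0\le s<4L$. We call them *cells*. They have the following properties.

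- **(P1)** The cell $C(L,s)$ has $w_L(1+O(\delta_L))$ elements, and each element $j$ satisfies $\|j\alpha-s/(4L)\|<\delta_L$.
- **(P2)** $\delta_L=\exp(-\Theta(L^4))$ and $w_L/w_{L-1}=\exp(\Theta(L^3))$.
- **(P3)** The sequences $v^0,v^1$ are stored, where $v^h_j=i^s$ if $j\in C(L,s)$ with $L\equiv h\pmod 2$, and $v^h_j=0$ otherwise.
- **(P4)** There is an accessible integer sequence $R_n=\Theta(\log^{1/4}n)$ whose parity is stored. For large $n$, the cells with $L\le R_n$ lie before $n$, and those with $L\ge R_n+2$ lie after $n$.

**Reading one table.** For $|z|=1$ put
$$F_L(z)=\sum_{s<4L}\ \sum_{j\in C(L,s)}i^s\exp\bigl(\operatorname{Re}(z\,e(-j\alpha))\bigr).$$
The point $\zeta=e(s/(4L))$ satisfies $\zeta^L=i^s$. Hence (P1) gives
$$F_L(z)=w_L\Bigl(\sum_{\zeta^{4L}=1}\zeta^L\exp(\operatorname{Re}z\bar\zeta)+O(L\delta_L)\Bigr).$$

For $|u|=1$, multiplying the series of $\exp(u/2)$ and $\exp(u^{-1}/2)$ gives the Bessel expansion
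$$\exp(\operatorname{Re}u)=\sum_{t\in\mathbb Z}I_{|t|}u^t,\qquad I_t=\sum_{l\ge0}\frac{2^{-t-2l}}{l!\,(l+t)!}.$$
Here $1\le 2^t\,t!\,I_t\le2$. Summation over $\zeta$ keeps only the indices $t\equiv L\pmod{4L}$. All of these except $t=L$ have $|t|\ge3L$, so their coefficients sum to $O(4^{-L}I_L)$. By (P2), also $\delta_L=O(4^{-L}I_L)$. Therefore, uniformly in $z$,
$$F_L(z)=A_L\bigl(z^L+O(4^{-L})\bigr),\qquad A_L=4Lw_LI_L.\tag{2}$$
By (P2) again, $A_L/A_{L-1}\ge4^L$ for large $L$. So $A_L\to\infty$, and
$$\sum_{L_0\le L<R}A_L=O(4^{-R}A_R).\tag{3}$$

**Raising a query to a power.** Let $z_n$ be a stored sequence of unit complex numbers. Use one head with query $z_n$, key $e(j\alpha)$ and value $(v_j^0,v_j^1)$. Its scores lie in $[-1,1]$, so its softmax denominator satisfies $0<Z_n\le3n$.

Write $R=R_n$, and select the output component with $h\equiv R\pmod2$. The selected value is accessible. The table $L=R+1$, which may be unfinished, belongs to the other component. By (P4), (2) and (3), the selected value is
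$$\frac1{Z_n}\sum_{\substack{L_0\le L\le R\\ L\equiv R\ (2)}}F_L(z_n)=\frac{A_R}{Z_n}\bigl(z_n^R+O(4^{-R})\bigr).$$
For large $n$ its modulus is at least $1/n$. Normalizing it stores a unit complex number $z_n^R+O(4^{-R})$.

**Computing the phase.** Start from $z_n=\nu(R^{20}+2\pi iS_n)$. Since $S_n=O(R^{12})$,
$$\arg z_n=2\pi S_n/R^{20}+O(R^{-24}).$$
Apply the preceding step twenty times. The map $z\mapsto z^R$ is $R$-Lipschitz on the unit circle, so the result is
$$z_n^{R^{20}}+O(R^{19}4^{-R})=e(S_n)+O(R^{-4})=e(n\beta)+O(1/\log n).$$
This proves (a).

For (b), take $\beta=1/m$ and call the result $y_n$. Distinct $m$-th roots of unity are at least $4/m$ apart. So for large $n$, the quantity $m^{-2}-|y_n-e(t/m)|^2$ is bounded away from zero, and it is positive exactly when $n\equiv t\pmod m$. Store its sign for each $t$, and correct the finitely many remaining positions. ∎

**Corollary 4.2.** *Every language recognized by a Transformer with any periodic positional encoding is recognized by a Transformer with any given admissible frequencies. Stability is preserved.*

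*Proof.* An encoding of period $m$ is a linear function of the one-hot vector of $n\bmod m$. Compute it in fresh coordinates, then run the given model. ∎

Theorem 4.1 also holds for rotary encodings if a start symbol is present (Proposition D.1).

## 5 Limitations of Finite-Rank Attention

We now show that the nonuniform heads cannot be removed.

Fix an o-minimal expansion of the real field, that is, one whose definable subsets of $\mathbb R$ are finite unions of points and intervals. The real field with $\exp$ is an example (Wilkie, 1996). It defines ReLU, the sigmoid, $\nu$, division, thresholds and rounding to a finite set.

A head has *finite rank* if its output at position $n$ is a definable function of $x_n$ and $\sum_{j\le n}\Psi(x_j)$, for a definable map $\Psi$ into a finite-dimensional space. Examples are uniform attention, linear and polynomial kernels, and softmax with finitely many possible queries. A *finite-rank architecture* consists of finitely many such heads and position-wise maps, all definable jointly in their arguments and in finitely many real weights.

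**Theorem 5.1.** *A finite-rank architecture with frequencies $\alpha_1,\dots,\alpha_r$ can recognize $(a^m)^*$ if and only if*
$$1/m\in\mathbb Z+\mathbb Z\alpha_1+\dots+\mathbb Z\alpha_r.\tag{4}$$
*If (4) fails, then each such architecture has a length $N$ such that every choice of real weights errs on some $a^n$ with $1\le n\le N$, in exact arithmetic.*

*Proof.* If (4) holds, then $e(n/m)$ is a continuous function of $p_n$ on the torus. The encodings of accepted and rejected positions then have disjoint closures, and a ReLU network separates them.

For the converse, suppose that for every $N$ some weights are correct up to length $N$. We derive (4).

**A monotone system.** List the weights, then the activations and running sums in the order of their computation. On unary input these form a state $s_n\in\mathbb R^d$ with
$$s^k_n=f_k(p_n,s^1_n,\dots,s^{k-1}_n,s^k_{n-1}).\tag{5}$$
Each $f_k$ is definable and nondecreasing in its last argument. Indeed, a weight copies that argument, a sum adds to it, and an activation ignores it.

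Let $H$ be the closure of $\{p_n\}$. It is a closed subgroup of the torus, and so is defined by finitely many monomial equations. Equation (5) gives a definable map $\Phi$ on $X=H\times\mathbb R^d$, which rotates $H$ by $p_1$. Let $D\subseteq X$ be the accepting set.

**An invariant measure.** Consider the ordered real field with symbols for the $f_k$, for $D$ and for the coordinates of $p_1$. Let $\mathcal B$ be the countable Boolean algebra of subsets of $X$ definable in it without parameters. Let $\Omega$ be the Stone space of $\mathcal B$, that is, its space of ultrafilters. This space is compact and metrizable, $\Phi$ acts on it continuously, and we identify members of $\mathcal B$ with its clopen sets.

Let $E$ be the set of $x$ such that exactly one of $x,\Phi x,\dots,\Phi^{m-1}x$ lies in $D$. By our assumption, any finitely many of the sets $\Phi^{-t}E$, $t\ge0$, intersect. Their full intersection in $\Omega$ is thus nonempty, compact and forward invariant. It carries an ergodic invariant probability measure $\mu$.

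On this intersection $1_D\circ\Phi^m=1_D$. So the function $g=\sum_{t<m}e(-t/m)\,1_D\circ\Phi^t$ satisfies
$$|g|=1,\qquad g\circ\Phi=e(1/m)\,g.\tag{6}$$

Each ultrafilter converges in its $H$-coordinate. This defines a continuous map $\mathrm{pr}:\Omega\to H$ that intertwines $\Phi$ with the rotation. By unique ergodicity, it sends $\mu$ to Haar measure. Let $\mathcal F$ be the $\sigma$-algebra generated by $\mathrm{pr}$. From now on we ignore null sets. Since the rotation is invertible, $\Phi^{-1}\mathcal F=\mathcal F$.

**Every set in $\mathcal B$ belongs to $\mathcal F$.** Say that a set has *level* $k$ if it depends only on $p,s^1,\dots,s^k$. We induct on $k$, using cell decomposition (van den Dries, 1998).

The relative boundary of a definable subset of $H$ has smaller dimension than $H$, and so is Haar null. Off this boundary, $\mathrm{pr}$ determines membership. This settles level $0$.

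Call a set of level $k$ *lower* if it is closed under decreasing $s^k$. Every set of level $k$ is a Boolean combination of lower sets, so it suffices to treat these. By (5), if $A$ is lower then so is $\Phi^{-1}A$. Put
$$\varphi_A=\mathbb E[1_A\mid\mathcal F],\qquad U(\omega)=\inf\{\varphi_A(\omega):A\text{ lower},\ \omega\in A\}.$$
We have $\varphi_A\circ\Phi=\varphi_{\Phi^{-1}A}$, and hence $U\circ\Phi\ge U$. Invariance of $\mu$ forces equality, and ergodicity makes $U$ constant.

Suppose that $U<\theta<1$. Then the countably many sets $A\cap\{\varphi_A<\theta\}$, with $A$ lower, cover $\Omega$. Consider finitely many of them. Over any point $(p,s^1,\dots,s^{k-1})$, the fibers of the sets $A$ are nested. Their inclusion order is described by sets of level $k-1$, which lie in $\mathcal F$ by induction.

Partition $\Omega$ according to this order and to which of the inequalities $\varphi_A<\theta$ hold. On each part $Y\in\mathcal F$, the finite union is either empty or equal to $A\cap Y$ for a single $A$ with $\varphi_A<\theta$ on $Y$. In the second case it has measure $\int_Y\varphi_A\,d\mu\le\theta\mu(Y)$. So every finite union has measure at most $\theta$, which contradicts the covering.

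Hence $U=1$, so $1_A\le\varphi_A$ for each lower $A$. The two functions have the same integral, so they are equal and $A\in\mathcal F$. This completes the induction.

**Conclusion.** The function $g$ is therefore a function on $H$. By (6), any character $\chi$ at which it has a nonzero Fourier coefficient satisfies $\chi(p_1)=e(1/m)$. The characters of $H$ are monomials with integer exponents, so (4) holds. ∎

For the standard frequencies and $m\ge2$, condition (4) would make $\pi$ algebraic. So no finite-rank architecture with these frequencies recognizes $(aa)^*$, or Parity, which restricts to it. In particular, Theorem 4.1 becomes false if the exponential in softmax is replaced by any fixed polynomial.

The proof uses only (5). It therefore also covers diagonal linear recurrences with nonnegative definable gates.

## 6 Influence of the Frequencies

We return to full softmax attention and show that some condition on the frequencies is necessary.

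**Theorem 6.1.** *Suppose that for every $K$ there is an integer $q\ge2$ with $m\nmid q$ and $\max_j\|q\alpha_j\|\le q^{-K}$. Then no stable Transformer with these frequencies recognizes $(a^m)^*$.*

*Proof.* Suppose that one does. Take a large integer $K$, choose $q$ for the exponent $K^2$, and put $N=q^K$. No implied constant below depends on $K$ or $q$.

Round each frequency to the nearest multiple of $1/q$. This changes $p_n$ by $O(N^{1-K})$ for $n\le N$. By Lemma 3.1 the model remains correct up to length $N$. Its output and the arguments of $\nu$ still have modulus at least $N^{-C}$, for a fixed $C$.

We claim that for every fixed $A$, the range $[1,N]$ splits into $(q\log N)^{O(1)}$ intervals with the following property. On each interval and each residue class modulo $q$, every coordinate is within $N^{-A}$ of a polynomial in $n$ of degree $(\log N)^{O(1)}$.

The input has period $q$, so it satisfies the claim. Each operation below preserves the claim, after using a larger $A$ for its arguments.

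- For sums and products, take a common refinement.
- For ReLU, cut the intervals at the zeros of the polynomials.
- For $y^{-1}$ and $y^{-1/2}$, where $N^{-O(1)}\le y\le N^{O(1)}$, cut wherever a polynomial crosses a power of two in this range. On $[2^t,2^{t+1}]$ the Taylor series about the midpoint converges geometrically, so $O(\log N)$ terms suffice.
- For prefix sums, use that sums of a polynomial along an arithmetic progression are polynomial. The error grows by a factor of at most $N$.
- In a head the scores are bounded, so $\exp$ can be replaced by its Taylor polynomial of degree $O(\log N)$. Substitute the approximations of the queries, keys and values. The numerator and denominator become sums of piecewise polynomials multiplied by prefix sums of piecewise polynomials. Then divide.

Take $A>C$. Along $n=q,2q,\dots,N$, the output changes sign at most $(q\log N)^{O(1)}$ times. Since $m\nmid q$, membership in $(a^m)^*$ changes at least $N/(qm)-2$ times. As $q=N^{1/K}$, these bounds conflict for large $K$. ∎

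The proof is unchanged if a start symbol is added. Taking $\alpha_1=1/2$, $q=2$ and $m=4$ confirms, for stable models of any depth, the observation of Bhattamishra et al. about $\cos(n\pi)$.

Now consider the numbers $\alpha$ such that for every $K$, some prime $q>K$ satisfies $\|q\alpha\|<q^{-K}$. They form a dense $G_\delta$ set, and Theorem 6.1 applies to them for all $m\ge2$. For stable models, a frequency that is typical in measure thus yields every period, while one that is typical in category yields none.

## 7 Discussion

The counting mechanism that explains the success of Transformers on Shuffle-Dyck is confined to the periods of the encoding, however precisely it is run. Softmax attention with normalization escapes this restriction, even though all weights in a head are within a factor $\exp(2)$ of one another.

Our construction concerns expressiveness only. It hard-wires a finite but very long initial segment and uses finely tuned real weights, so it does not suggest that training would find such a model. It computes residues of the position, and does not recognize Parity. We leave open whether one nonuniform head suffices, whether a fixed additive constant can be allowed in normalization, and what happens for frequencies covered by neither Theorem 4.1 nor Theorem 6.1.

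## A Roadmap

Appendix B develops arithmetic on stored sequences. Appendix C constructs the sequence $S_n$ and the cells used in Theorem 4.1. Both assume admissible frequencies and introduce only uniform heads. Appendix D treats rotary encodings.

## B Arithmetic with Normalization

Stored sequences are bounded. By writing to fresh coordinates, we see that they are closed under affine maps, ReLU and prefix averages. Stored $0/1$ sequences are closed under Boolean operations. A set of positions is called stored if its indicator is.

**Lemma B.1.** *Accessible sequences are closed under sums, products, and division by separated accessible sequences. If an accessible vector $y$ is separated, then $\nu(y)$ is stored. In particular, for separated accessible scalars $y$, the set $\{n:y_n>0\}$ is stored.*

*Proof.* The first statement follows from the definition.

Let $\mathcal U$ be the linear span of the coordinates of stored sequences of unit vectors. It contains the constants. If $u$ is a stored unit vector and $x$ a stored scalar, then
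$$\nu(u,x)=(u,x)/\sqrt{1+x^2}$$
is a stored unit vector. So $\mathcal U$ is closed under multiplication by $(1+x^2)^{-1/2}$. It therefore contains the algebra generated by all sequences $1/(1+x^2)$ with $x$ stored.

Put $\Delta(x)=(1+(x-1)^2)(1+(x+1)^2)$. This algebra contains $1/\Delta(x)$, and also
$$\frac{4x}{\Delta(x)}=\frac1{1+(x-1)^2}-\frac1{1+(x+1)^2}.$$
Hence $P(x^1,\dots,x^l)/\prod_j\Delta(x^j)^t$ is stored whenever the $x^j$ are stored and $P$ is a polynomial of degree at most $t$. The denominator is positive and bounded.

Write $y=P(x)/Q(x)$ with a common denominator, which we make positive by squaring. Then $P(x)=yQ(x)$ is separated. Applying $\nu$ to the stored positive multiple of $P(x)$ just obtained gives $\nu(y)$. ∎

**Lemma B.2.** *The sequence $1/n$ is stored. Prefix sums of stored sequences are accessible. Changing finitely many terms preserves being stored and being accessible.*

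*Proof.* The sequence $|n^{-1}\sum_{j\le n}e(j\alpha)|^2$ equals $1$ at $n=1$, is less than $1$ afterwards, and tends to zero. A separated test therefore stores $\{1\}$. The prefix average of its indicator is $1/n$, and dividing by $1/n$ turns averages into sums. Finally, comparing $n$ with $n_0\pm1/2$ stores any singleton $\{n_0\}$, and we can add multiples of its indicator. ∎

We also use *generic thresholds*. For any real sequence $y$, the Borel–Cantelli lemma shows that $y_n-\lambda$ is separated for almost every $\lambda$. If $y$ is accessible, the set $\{n:y_n<\lambda\}$ is then stored.

## C Clocks and Tables

We need two classical discrepancy bounds (Kuipers and Niederreiter, 1974, Chapter 2, Section 3). Take an irrational $\xi$, any $T\ge2$ consecutive integers $n$, and any arc of length $\delta$ in $\mathbb R/\mathbb Z$. The number of points $n\xi$ in the arc differs from $T\delta$ by:

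- $O(T^{1-\eta})$ for some $\eta\in(0,1)$, if $\xi$ has finite type;
- $O(\sum a_{l+1})$ in general, where the $a_l$ are the partial quotients of $\xi$, and $l$ ranges over the convergents with denominator at most $T$.

For $\xi=\gamma$, condition (1) bounds each of the $O(\log T)$ terms by $O(\log^2T)$. The second error is then $O(\log^3T)$.

Put $c(n)=\lfloor n\alpha'\rfloor$, and call $n$ a *tick* if $c(n)>c(n-1)$. Each positive integer is the value of $c$ at exactly one tick.

**Lemma C.1.** *The set of ticks is stored. The sequences $c(n)$, $\{n\alpha\}$ and $\{c(n)\gamma\}$ are accessible.*

*Proof.* The quantity
$$\cos((2n-1)\pi\alpha)-\cos(\pi\alpha)=-2\sin(\pi n\alpha)\sin(\pi(n-1)\alpha)$$
is affine in $p_n$. For $n\ge2$ it is separated, and it is positive exactly when $\lfloor n\alpha\rfloor>\lfloor(n-1)\alpha\rfloor$. Counting these positions gives $\lfloor n\alpha\rfloor$. The same argument applies to $\alpha'$, and the case $\alpha'=1$ is immediate.

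Next, $c(n)\gamma=n\alpha-\gamma\{n\alpha'\}$, so $c(n)\gamma-\lfloor n\alpha\rfloor$ is bounded. Its integer part is found by finitely many comparisons with integers. By (1), these are separated for large $n$. ∎

**Lemma C.2.** *For every real $\beta$ there is an accessible sequence $S_n\equiv n\beta\pmod1$ with $S_n=O(\log^3 2n)$.*

*Proof.* Write $\beta/\alpha'=l+\theta$ with $l\in\mathbb Z$ and $0\le\theta<1$. For generic $\lambda\in(0,1-\theta)$, counting ticks makes the integer
$$J_n=l\,c(n)+\#\{1\le c\le c(n):\lambda<\{c\gamma\}<\lambda+\theta\}$$
accessible. The discrepancy bound gives $J_n=c(n)\beta/\alpha'+O(\log^32n)$. Take $S_n=n\beta-J_n$. ∎

For $k\ge1$, let $q_k$ be the least denominator of a convergent of $\gamma$ that is at least $2^{k^2}$. Then $\|q_k\gamma\|<1/q_k$. The preceding denominator $q'$ satisfies $\|q'\gamma\|<1/q_k$, so (1) gives $q_k=O(k^42^{k^2})$. In particular, $q_{k+1}/q_k=\Omega(4^k/k^4)$.

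For an infinite set $K$ of positive integers, the *$K$-markers* are the ticks at which $c(n)$ is a partial sum of $\sum_{k\in K}q_k$.

**Lemma C.3.** *The set of $K$-markers is stored.*

*Proof.* List the numbers $q_k$, $k\in K$, as $u_1,u_2,\dots$, and put $c_s=u_1+\dots+u_s$. The points $c_s\gamma$ converge modulo $1$ to some $b\in[0,1)$. For large $s$,
$$\|c_s\gamma-b\|\le2/u_{s+1}=o\bigl(1/(c_s\log^6c_s)\bigr).$$

Now let $c_s<c<c_{s+1}$ with $s$ large, and put $u=u_{s+1}$. If $c\log^3c\le u$, then (1) gives
$$\|c\gamma-b\|\ge\|(c-c_s)\gamma\|-2/u=\Omega\bigl(1/(c\log^2c)\bigr).$$
If $c\log^3c>u$, we use $0<c_{s+1}-c<u$ to get
$$\|c\gamma-b\|\ge\frac{\kappa}{u\log^2(2u)}-\frac2{u_{s+2}}=\Omega\bigl(1/(c\log^5c)\bigr).$$

The harmonic number $h_n=\sum_{j\le n}1/j$ is accessible. For large $n$, the test
$$\|c(n)\gamma-b\|<1/(nh_n^6)$$
thus holds exactly when $c(n)$ is one of the $c_s$. It is a Boolean combination of comparisons of $\{c(n)\gamma\}-b-t$ with $\pm1/(nh_n^6)$, for $t\in\{-1,0,1\}$. The estimates above show that these are separated for large $n$. Intersect with the ticks and correct finitely many positions. ∎

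**Lemma C.4.** *There are cells satisfying (P1)–(P4).*

*Proof.* **Counters.** Apply Lemma C.3 to the positive integers, to the squares, and to the even squares. Let $k(n)$, $M(n)$ and $M'(n)$ count the three kinds of marker up to $n$. Then $M(n)=\Theta(\log^{1/4}n)$ and $M(n)=\sqrt{k(n)}+O(1)$. For large $k$, on the interval
$$G_k=\{n:2q_k\le n\alpha'<q_{k+1}\}$$
we have $k(n)=k$ and $M(n)=\lfloor\sqrt k\rfloor$.

For large even $L$, the $(L/2)$-th marker of the third kind lies between the $(L-1)$-th and $L$-th markers of the second kind. So for large $n$, $M(n)$ is even exactly when $M(n)=2M'(n)$. The parity of $M(n)$ is therefore stored.

**Scales.** For any kind of marker, consider the sum of $1/j$ over all markers $j>n$. It is a constant minus a prefix sum of a stored sequence, so it is accessible. For the first two kinds, call it $\rho_{k(n)}$ and $\tau_{M(n)}$. We have
$$\rho_k\sim\alpha'/q_{k+1},\qquad\tau_L\sim\alpha'/q_{(L+1)^2}.$$
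Both sequences are separated as functions of $n$.

Let $\eta$ be the discrepancy exponent of $\alpha$, and fix an integer $B\ge2/\eta$. Put
$$t_k=\lambda_1/\rho_k,\qquad T_L=(\lambda_2/\tau_L)^{1/2},\qquad\delta_L=(\lambda_3\tau_L)^{1/(2B)},\qquad w_L=T_L\delta_L.$$
The constants $\lambda_1\in[1/4,1/2]$ and $\lambda_2,\lambda_3\in[1,2]$ are chosen below.

**Cells.** For $0\le s<4L$, put $k=L^2+\lfloor s/4\rfloor$ and define
$$C(L,s)=\Bigl\{n:\ 0<n-t_k<T_L,\quad 0<\{n\alpha\}-\frac{s}{4L}<\delta_L\Bigr\}.$$
We have $\alpha't_k\sim\lambda_1q_{k+1}$. Also $T_L=o(q_{k+1})$ whenever $L=\sqrt k+O(1)$. For such $L$ and large $k$, the window $(t_k,t_k+T_L)$ thus lies inside $G_k$. Choose $L_0$ so large that this holds for every cell with $L\ge L_0$, and that $\delta_L<1/(4L)$. The cells are then disjoint, and $M(n)=L$ on $C(L,s)$.

For (P1), note that $T_L=\Theta(\delta_L^{-B})$, so $T_L^{-\eta}=O(\delta_L^2)$. The discrepancy bound gives
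$$|C(L,s)|=T_L\delta_L+O(T_L^{1-\eta})=w_L(1+O(\delta_L)).$$

Property (P2) follows from $\log_2(1/\tau_L)=(L+1)^4+O(\log L)$ and $w_L=\Theta(\tau_L^{-1/2+1/(2B)})$.

For (P4), take $R_n=M(n)-1$. The claim about the cells holds because $M$ is nondecreasing.

It remains to prove (P3). At position $n$, write $k=k(n)$ and $M=M(n)$. For $l\in\{0,1,2,3\}$ put
$$y=\{n\alpha\}-\frac{4(k-M^2)+l}{4M}.$$
Test the integer conditions $M\ge L_0$ and $0\le k-M^2<M$, together with
$$n\rho_k>\lambda_1,\qquad\tau_M(n-t_k)^2<\lambda_2,\qquad y>0,\qquad y^{2B}/\tau_M<\lambda_3.$$
For large $n$, the first two inequalities force $n\in G_k$. The whole test then says exactly that $n$ lies in a cell $C(M,s)$ with $s\equiv l\pmod4$.

The test $y>0$ is separated, since $4M|y|\ge\|4Mn\alpha\|$ and $M\le n$. The other three are separated if $\lambda_1,\lambda_2,\lambda_3$ are chosen generically, in this order. Combining the outcomes with the parity of $M$ stores $v^0$ and $v^1$. ∎

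## D Rotary Encodings

In a rotary Transformer the input contains no $p_n$. Queries and keys have one complex coordinate for each frequency $\alpha_l$, and the score between positions $n$ and $j$ is
$$\sum_l\operatorname{Re}\bigl(Q_l(x_n)\,\overline{K_l(x_j)}\,e((n-j)\alpha_l)\bigr).$$

**Proposition D.1.** *Parts (a) and (b) of Theorem 4.1 hold for stable rotary Transformers with admissible frequencies and a start symbol at position $0$. All scores lie in $[-1,1]$.*

*Proof.* Zero queries give uniform heads. Averaging the indicator of the start symbol gives $1/(n+1)$, so $n$ and all prefix sums are accessible. Values at position $0$ can be set freely. In the harmonic and marker sums of Appendix C, use $1/(j+1)$ in place of $1/j$. No estimate changes.

Fix a large integer $A$, and store $\varepsilon_n=(1+n^{2A})^{-1/2}$, the first coordinate of $\nu(1,n^A)$. In the coordinate of frequency $\alpha$, use the query $\varepsilon_n$. Let the key and value be $1$ at the start symbol and $0$ elsewhere. The head returns
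$$w=\frac{\exp(\ell)}{\exp(\ell)+n},\qquad\ell=\varepsilon_n\cos(2\pi n\alpha).$$
So $\exp(\ell)=nw/(1-w)$ is accessible, and so is
$$(\exp(\ell)-1)/\varepsilon_n=\cos(2\pi n\alpha)+O(n^{-A}).$$
The query $-i\varepsilon_n$ gives the sine. Normalizing stores a unit number $\tilde p_n=e(n\alpha)+O(n^{-A})$. Do the same for $\alpha'$ if $\alpha'\ne1$.

The construction has two remaining uses of the encoding. The first is the separated test in Lemma C.1. If $A$ is large, $\tilde p_n$ gives the same outcome at all large positions.

The second is as the key of the twenty heads. Give these heads the constant key $1$ and the query $z_n\overline{\tilde p_n}$, which is stored by Lemma B.1. Their scores are those of the original heads at a unit query $z_n+O(n^{-A})$. This adds an error $O(R_nn^{-A})=O(4^{-R_n})$ to each application, which the proof already allows. ∎
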